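\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem,algorithm,algorithmic,hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries A variable Bregman algorithm matching the best $K$ separable majorants in about $\sqrt K$ iterations,\\ with application to Poisson imaging}
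\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many separable majorants have been designed for the Poisson likelihood, and the speed of majorization--minimization (MM) depends strongly on the one selected. We determine what the best choice can achieve. For any nonnegative system matrix, data, initial image and smooth convex penalty, we give a variational formula, exact up to absolute constants, for the largest decrease obtainable in $K$ MM steps. The majorants of the likelihood may change at every step and be chosen in hindsight, among all separable Bregman majorants with nonincreasing curvature. We then construct one explicit variable Bregman algorithm that obtains any prescribed fraction $1-\epsilon$ of this decrease in $\sqrt K$ iterations, up to logarithmic factors and an additive tolerance. Each iteration uses two projections and two backprojections. The square root is optimal among zero-respecting first-order methods. The analysis is global and does not require a Lipschitz gradient for the likelihood or a positive background.
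\end{abstract}

\section{Introduction and related work}

Majorization--minimization (MM) with separable majorants has been a basic tool of Poisson image reconstruction since the ML-EM algorithm \cite{SV82,DP93}. Separability makes each iteration cheap, but it can make the majorant loose and the iteration slow. Much work has therefore gone into better majorants, including shifted logarithms \cite{FH95}, paraboloids \cite{FE98} and, in transmission tomography, spatially nonuniform surrogates \cite{KPTF13}.

Adly, Chazottes, Chouzenoux, Pesquet and Sureau \cite{ACCPS} recently placed such constructions in a common variable Bregman MM framework, which was extended in \cite{MO26}. They list nine separable majorants of the Poisson likelihood and order them partially by tightness. In their Positron Emission Tomography (PET) experiments, tighter and iterate-dependent majorants are much faster. This leaves two questions. How much could the \emph{best} sequence of majorants achieve on a given data set? Can this performance be reached without finding that sequence?

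Let $\Delta_K(x^0)$ be the largest decrease of the objective $F$ obtainable from $x^0$ in $K$ MM steps whose separable majorants have nonincreasing curvature (Definition~\ref{def:step}). All the majorants of \cite{ACCPS} are of this kind. We prove the following results for smooth convex penalties.
\begin{itemize}
\item Up to absolute constants, $\Delta_K(x^0)$ equals $\sup_u\{F(x^0)-F(u)-d(x^0,u)^2/(16K)\}$, for an explicit quasi-distance $d$ (Theorem~\ref{th:formula}).
\item For fixed $\epsilon$ and any tolerance $\tau>0$, one explicit algorithm satisfies
\[
F(x^0)-F(x^T)\ge(1-\epsilon)\,\Delta_K(x^0)-\tau,\qquad T=O\big(L^{3/2}\sqrt K+L^3\big),
\]
on every instance and from every initial image. Here $L$ is a logarithm of the problem data and of $1/\tau$. With $K$ in place of $\sqrt K$, it also matches $K$ steps built on \emph{arbitrary} separable majorants of the likelihood (Theorem~\ref{th:main}).
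\item The order $\sqrt K$ is optimal among zero-respecting methods (Proposition~\ref{pro:lower}). Moreover, $\Delta_1$ alone can be out of reach for any fixed number of steps with the nine majorants of \cite{ACCPS} (Example~\ref{ex:gap}).
\end{itemize}

Two lines of work are closest to ours. The first gives worst-case rates. These are of order $1/k$ for ML-EM \cite{Zhao23} and for the Bregman proximal gradient method \cite{BBT17}, and relative smoothness alone does not permit acceleration \cite{DTAB22}. The accelerated rates of \cite{HRX21,Sci26} refer to a kernel chosen in advance and depend on its distortion along the run. The second line learns a diagonal metric for a smooth objective. The best fixed metric is matched within a factor $O(\sqrt N)$ in dimension $N$ in \cite{KPSH23}, and asymptotically in \cite{GCYU24}. For quadratics it is approximated in \cite{JLMSST23}, at a cost polynomial in the optimal condition number. Our benchmark consists of whole trajectories, with non-Euclidean metrics that vary along the iterations, and the guarantee is relative to the decrease that they actually achieve. We know of no earlier guarantee of this form, even without acceleration.

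Section~\ref{sec:prelim} collects the Bregman tools. Section~\ref{sec:model} defines the problem, the competing methods and the algorithm, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:unif} describes what separable majorants can achieve and proves the comparison theorem. Section~\ref{sec:pet} treats the PET model of \cite{ACCPS}, including what remains true for nonconvex penalties.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} Inequalities, maxima, absolute values and scalar functions act componentwise on vectors, and $\odot$ is the componentwise product. We write $\delta_\pm=\max(\pm\delta,0)$, $\one$ for the vector of ones, $B_j$ for the $j$-th row of a matrix $B$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{The Bregman framework}

For a differentiable function $h$, let $D_h(x,z)=h(x)-h(z)-\ip{\nabla h(z)}{x-z}$. The Bregman distance of the Poisson likelihood involves
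\[
\chi(s)=s-\ln(1+s)\quad(s>-1),\qquad \chi(s)=+\infty\quad(s\le-1).
\]
This function is nonnegative and convex, and $\chi'$ is concave. We have $\chi(s)\le s^2/2$ for $s\ge0$ and $\chi(s)\le s^2$ for $s\ge-1/2$. Its conjugate is $\chi^*(p)=\chi(-p)$.

Our algorithm uses a symmetrized entropy with parameter $\nu>0$:
\[
\phi(t)=(|t|+\nu)\ln(1+|t|/\nu)-|t|.
\]
Its derivative is odd, and
\begin{equation}\label{eq:phi}
|t|+\nu=\nu\,\e^{|\phi'(t)|},\qquad \phi''(t)=\frac1{|t|+\nu},\qquad \phi^*(\zeta)=\nu(\e^{|\zeta|}-1-|\zeta|).
\end{equation}

\begin{lemma}\label{le:phi}\textbf{(Two entropy bounds)} For every $(t,t')\in\R^2$,
\[
D_\phi(t',t)\ge\frac{(t'-t)^2}{2(\max(|t|,|t'|)+\nu)},\qquad D_\phi(t',t)+\phi(t')\ge\frac{|t|+\nu}2-\nu .
\]
\end{lemma}
\begin{proof}
The first bound follows from the expression of $\phi''$. With $\zeta=\phi'(t)$,
\[
D_\phi(t',t)+\phi(t')=2\phi(t')-\zeta t'+\phi^*(\zeta)\ge\phi^*(\zeta)-2\phi^*(\zeta/2)=\big(\sqrt{|t|+\nu}-\sqrt\nu\big)^2 .
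\]
We conclude with $(a-b)^2\ge a^2/2-b^2$.
\end{proof}

\section{Mathematical model}\label{sec:model}

\subsection{Problem formulation}

Let $H\in\R_+^{M\times N}$, $y\in\R_+^M$, $b\in\R_+^M$, and $\lambda_m(x)=H_mx+b_m$. We consider
\begin{equation}\label{eq:pb}
\operatorname*{minimize}_{x\in\R_+^N}\ F(x)=\cL(x)+\cR(x),\qquad \cL(x)=\sum_{m=1}^M\big(\lambda_m(x)-y_m\ln\lambda_m(x)\big).
\end{equation}
When $y_m=0$, the value of $b_m$ only shifts $F$ by a constant, and we take it positive. The domain of $F$ is then $\Omega=\{x\ge0\mid\lambda(x)>0\}$.

\begin{assumption}\label{ass}In problem \eqref{eq:pb},
\begin{enumerate}[label=(\alph*)]
\item $\cR$ is differentiable on $\R^N$, and there is a matrix $C$ with nonnegative entries such that $|\nabla\cR(x)-\nabla\cR(x')|\le C^\top C|x-x'|$ for all $x,x'$;
\item $\cR$ is convex;
\item $\Omega$ is nonempty and the sublevel sets of $F$ in $\Omega$ are bounded.
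\end{enumerate}
\end{assumption}
This assumption is in force unless otherwise stated. By integration, (a) gives
\begin{equation}\label{eq:descR}
D_\cR(z+\delta,z)\le\tfrac12\|C|\delta|\|^2 .
\end{equation}

We now define the competing methods. As in \cite{ACCPS}, the likelihood and the penalty are majorized separately, the latter by a quadratic.

\begin{definition}\label{def:step}\textbf{(Separable MM step)} Let $z\in\Omega$. Choose functions $\beta_n\colon\R\to[0,+\infty]$ with $\beta_n(0)=0$, and numbers $\mu_n\in[0,+\infty]$, such that for all $\delta\ge-z$
\begin{equation}\label{eq:maj}
D_\cL(z+\delta,z)\le\sum_n\beta_n(\delta_n),\qquad
\max\Big\{2D_\cR(z+\delta,z),\ \tfrac12\|C|\delta|\|^2\Big\}\le\sum_n\mu_n\delta_n^2 ,
\end{equation}
where $\infty\cdot0=0$. A \textsc{separable MM step} goes from $z$ to a minimizer over $\R_+^N$ of
\[
Q(z+\delta)=F(z)+\sum_n\psi_n(\delta_n),\qquad\psi_n(\zeta)=[\nabla F(z)]_n\zeta+\beta_n(\zeta)+\tfrac12\mu_n\zeta^2 .
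\]
The step is \textsc{regular} if each $\beta_n$ is of one of two types:
\begin{enumerate}
\item the indicator function of $\{0\}$, so that pixel $n$ is frozen;
\item a lower semicontinuous convex function with domain $(-\alpha_n,+\infty)$, $\alpha_n\in(0,+\infty]$, which is differentiable there with a concave derivative.
\end{enumerate}
We denote by $\Delta_K(x)$ the supremum of $F(x)-F(u^K)$ over all sequences $x=u^0,\dots,u^K$ of regular steps, and by $\overline\Delta_K(x)$ the supremum over all sequences of separable MM steps.
\end{definition}

A separable Bregman tangent majorant has $\beta_n(\zeta)=D_{h_{z,n}}(z_n+\zeta,z_n)$. Regularity then asks that $h_{z,n}''$ be nonincreasing, as is the curvature of $\cL$ along each coordinate. No relation is imposed between the majorants of different steps, and the cost of finding them is not counted. Each update of a block of pixels counts as one step.

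\begin{definition}\textbf{(Unsigned distance)} For $(x,u)\in\Omega^2$, let
\[
d(x,u)^2=\sum_{m=1}^My_m\left(\frac{H_m|u-x|}{\lambda_m(x)+H_m|u-x|}\right)^2+\|C|u-x|\|^2 .
\]
\end{definition}
The absolute value is taken \emph{before} projecting. This reflects the fact that a separable majorant cannot exploit cancellations between pixels.

\subsection{Proposed algorithm}

Let $B$ be obtained by stacking $H$ above $C$. For $x\in\Omega$, set $c_m(x)=\sqrt{y_m}/\lambda_m(x)$ on the rows of $H$, and $c_j(x)=1$ on the rows of $C$.

The inputs are $x^0\in\Omega$, $\kappa\ge1$, $\epsilon\in(0,1/2]$, $\tau>0$, and $X>0$ such that $\{F\le F(x^0)\}\subset[0,X]^N$. Let $I_n=[-x_n^0,X-x_n^0]$ and $I=\prod_nI_n$. Set
\begin{equation}\label{eq:L}
L=3+\left\lceil\ln\max\Big\{1,\ X\max_m\frac{H_m\one}{\lambda_m(x^0)},\ \frac{X\|c(x^0)\odot B\one\|}{\sqrt\tau},\ \frac{NX\|\nabla F(x^0)\|_\infty}\tau\Big\}\right\rceil,
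\end{equation}
\[
\nu=\frac X{\e^L-1},\qquad\omega=\frac\tau{NXL},\qquad\Gamma=2+\ln\frac2\epsilon,\qquad\Lambda=1000\,\Gamma L,
\]
\[
J=\lceil144\Lambda L\rceil,\qquad\eta=\frac1{5J},\qquad k_0=20JL,\qquad\theta=\min\Big\{\frac1{k_0},\frac{\epsilon^2}{1500L\sqrt{\Lambda\kappa}}\Big\}.
\]
In particular, $|\phi'|\le L$ on each $I_n$. The stepsizes increase slowly up to $\theta$:
\[
\theta_k=\theta(1+\eta)^{-(k_0-k)_+},\qquad A_0=1,\qquad A_{k+1}=\frac{A_k}{1-\theta_k},\qquad a_k=A_{k+1}-A_k=\theta_kA_{k+1}.
\]
Finally, $T$ is the first index such that $A_T\ge2/\epsilon$.

\begin{algorithm}[H]
\caption{Accelerated variable Bregman algorithm for problem \eqref{eq:pb}}\label{alg}
\begin{algorithmic}
\STATE Set $z^0=x^0$, $t^0=\xi^0=0$, $q^{-1}=r^{-1}=0$.
\FOR{$k=0,\dots,T-1$}
\STATE $v^k=(1-\theta_k)x^k+\theta_kz^k$,\quad $g^k=\nabla F(v^k)$,\quad $c^k=c(v^k)$,\quad $s^k=B(|t^k|+\nu\one)$
\STATE \textbf{Metric:} $q^k=\max(q^{k-1},a_kc^k)$,\quad $r^k=\max(r^{k-1},\theta_k\,c^k\odot s^k)$,
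\STATE \phantom{\textbf{Metric:}} $w^k=\omega\one+\Lambda B^\top(q^k\odot r^k)$
\STATE \textbf{Reset:} $\hat\xi^k_n=w_n^{k-1}\phi'(t_n^k)$ if $k\ge1$ and $g_n^kg_n^{k-1}\le0$;\quad $\hat\xi_n^k=\xi_n^k$ otherwise
\STATE \textbf{Update:} $\xi^{k+1}=\hat\xi^k-a_kg^k$,\quad $t_n^{k+1}=\operatorname{proj}_{I_n}\big(\operatorname{sign}(\xi_n^{k+1})\,\nu\,(\e^{|\xi_n^{k+1}|/w_n^k}-1)\big)$
\STATE $z^{k+1}=x^0+t^{k+1}$,\quad $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration applies each of $H$ and $H^\top$ twice, and each of $C$, $C^\top$ and $\nabla\cR$ once. The metric weights $w^k$ are nondecreasing in $k$. We put $w^{-1}=w^0$.

\begin{proposition}\label{pro:well}\textbf{(Well-definedness and parameters)} The points $x^k$ and $v^k$ belong to $\Omega$. Moreover,
\begin{enumerate}
\item $\theta\le\eta\le10^{-6}/L$,\ \ $4\le A_T\le4/\epsilon$,\ \ $T\theta\le\Gamma$, and $a_k\le\theta A_T\le1$ for $k<T$;
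\item $a_{k-1}\le a_k\le(1+3\eta)a_{k-1}$, and if $0\le k-i\le J$, then $a_k\le2a_i$ and $A_k\le2A_i$;
\item $\nu H\one\le\lambda(x^0)$,\ \ $\nu^2\|c^0\odot B\one\|^2\le\tau$,\ \ $a_0\|g^0\|_\infty\le\eta\omega$, and $4a_0X\le\theta\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows by induction from $z^k\ge0$ and $\theta_k<1$. For $k\ge k_0$ we have $A_{k+1}\ge\e^\theta A_k$. Hence $T\le k_0+1+\theta^{-1}\ln(2/\epsilon)\le\Gamma/\theta$. The rest of (i) is read from the definitions, using $\Lambda\ge6000$. For (ii), use $a_k/a_{k-1}=\theta_k/(\theta_{k-1}(1-\theta_k))$ and $(1+3\eta)^J\le\e^{3/5}<2$. Since $\eta k_0=4L$, we have $a_0\le2\theta\e^{-2L}$. Also, $v^0=x^0$, and $\e^L$ is at least $20$ times the maximum in \eqref{eq:L}. These facts give (iii).
\end{proof}

\subsection{Relation with existing algorithms}

The coupling of $x^k$, $v^k$ and $z^k$ is that of accelerated Bregman methods \cite{AT06}. Between resets, $t^k$ follows dual averaging with an increasing regularizer \cite{Nes09,McM17}. Symmetrized entropies come from online learning \cite{GHS20,SSA22}. Backprojecting weights proportional to the distance that each pixel has to travel is the idea of the nonuniform surrogates of \cite{KPTF13}, where this distance is estimated heuristically.

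Accelerated solvers for positive linear programs \cite{AO19} also exploit nonnegative matrices, and they prevent large multiplicative steps by truncating the gradient. Here the slow increase of $\theta_k$ and the reset make truncation unnecessary (Proposition~\ref{pro:stab}). The running maximum $r^k$ is designed so that increasing the metric produces a negative term in the error bound (Proposition~\ref{pro:energy}), which replaces prior knowledge of the distances.

\section{Convergence Analysis}\label{sec:conv}

We compare the output of Algorithm~\ref{alg} with an arbitrary point $u$, at a cost governed by $d(x^0,u)$. Throughout, $0\le k<T$.

\subsection{Slow variation of the gradient}

\begin{proposition}\label{pro:slow}\textbf{(Slow variation)} For $0\le i\le k$, the following hold.
\begin{enumerate}
\item $\lambda(x^0)\le A_{k+1}\lambda(v^k)$ and $A_{i+1}\lambda(v^i)\le3A_{k+1}\lambda(v^k)$. Hence $c^k\le A_{k+1}c^0$ and $c^k\le3(A_{k+1}/A_{i+1})c^i$.
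\item $c(x)\le3c^k$ for every $x$ in the segment $[v^k,x^{k+1}]$.
\item $r_m^k\le3\sqrt{y_m}$ on the rows of $H$.
\item If $k\ge1$, then $a_k|g^k-g^{k-1}|\le w^k/(50L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The vector $S_k=A_k\lambda(x^k)=\lambda(x^0)+\sum_{l=1}^ka_{l-1}\lambda(z^l)$ is nondecreasing in $k$. Since $a_0\le1$ and $a_k\le2a_{k-1}$, we have $a_k\lambda(z^k)\le2S_k$. Therefore
\[
S_k\le A_{k+1}\lambda(v^k)=S_k+a_k\lambda(z^k)\le3S_k .
\]
This proves (i). It also proves (ii), because $A_{k+1}\lambda(x)\ge S_k$ on the segment.

(iii) By Proposition~\ref{pro:well}(iii), $s_m^k\le\lambda_m(z^k)+2\lambda_m(x^0)$. Furthermore, $\theta_k\lambda(z^k)\le\lambda(v^k)$, and (i) gives $\theta_k\lambda(x^0)\le a_k\lambda(v^k)\le\lambda(v^k)$. Hence $\theta_kc_m^ks_m^k\le3\sqrt{y_m}$ for every $k$.

(iv) We have
\[
v^k-v^{k-1}=\theta_{k-1}(t^k-t^{k-1})+\theta_kt^k-\frac{\theta_k}{A_k}\sum_{l=1}^ka_{l-1}t^l .
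\]
By (i), $\theta_{k-1}c^k\odot s^{k-1}\le4r^k$ and, for $1\le l\le k$,
\[
a_{l-1}\,c^k\odot s^l\le a_l\,c^k\odot s^l\le3A_{k+1}\theta_l\,c^l\odot s^l\le4A_kr^k.
\]
It follows that $c^k\odot B|v^k-v^{k-1}|\le(6+4k\theta)r^k\le7\Gamma r^k$. The expression of $\nabla\cL$ and Assumption~\ref{ass}(a) yield
\[
|g^k-g^{k-1}|\le B^\top\big(c^{k-1}\odot c^k\odot B|v^k-v^{k-1}|\big).
\]
Since $a_kc^{k-1}\le2q^k$, we obtain $a_k|g^k-g^{k-1}|\le14\Gamma w^k/\Lambda\le w^k/(50L)$.
\end{proof}

\subsection{Stability condition}

The previous result bounds the acceleration of the dual variable. Its range is bounded too, and we deduce a bound on its speed, in the manner of Landau's inequality.

\begin{proposition}\label{pro:stab}\textbf{(Multiplicative stability)} We have
\[
|t^{k+1}|+\nu\one\le\e\,(|t^k|+\nu\one)\qquad\text{and}\qquad w^k\le30\,w^{k-1}.
\]
\end{proposition}
\begin{proof}
Fix a pixel $n$, omit its index, and put $w=w^k$. Let $\Pi$ be the projection onto $\phi'(I_n)$, a subinterval of $[-L,L]$ which contains $0$ and has nonempty interior. Whether or not a reset occurs,
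\[
\phi'(t^k)=\Pi(\hat\xi^k/w^{k-1}),\qquad\phi'(t^{k+1})=\Pi(\xi^{k+1}/w).
\]
If $a_k|g^k|\le w$, then $|\phi'(t^{k+1})|\le|\Pi(\hat\xi^k/w)|+1\le|\phi'(t^k)|+1$. By \eqref{eq:phi}, this is the first claim.

Suppose now that $a_k|g^k|>w$. By symmetry, we may assume $g^k<0$. If $t^k$ is the right endpoint of $I_n$, then $\xi^{k+1}\ge\hat\xi^k\ge0$, so that $0\le t^{k+1}\le t^k$ and the claim holds. We show that no other case occurs.

Otherwise, $\hat\xi^k\le Lw$. Let $j\le k$ be the last reset time, with $j=0$ if there is none. Then $\hat\xi^j\ge-Lw$, and $g^j,\dots,g^k$ are negative. Put $\pi_i=a_i|g^i|$ for $j\le i\le k$, and $\pi_{j-1}=0$. We have
\[
\sum_{i=j}^{k-1}\pi_i=\hat\xi^k-\hat\xi^j\le2Lw,\qquad\pi_i\le(1+3\eta)\pi_{i-1}+\frac w{50L}\quad(j\le i\le k).
\]
The second relation follows from Proposition~\ref{pro:slow}(iv). For $i=j\ge1$ it uses $|g^j|\le|g^j-g^{j-1}|$, and for $i=j=0$ it follows instead from Proposition~\ref{pro:well}(iii).

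Let $l\in\{j,\dots,k\}$ be the first index such that $\pi_l>w$. For $j\le i\le l$ we get $\pi_i-\pi_{i-1}\le w/(25L)$, hence $\pi_i^2-\pi_{i-1}^2\le2w\pi_i/(25L)$. Summing,
\[
\pi_l^2\le\frac{2w}{25L}(\pi_l+2Lw)\le\frac6{25}\,w\,\pi_l,
\]
which contradicts $\pi_l>w$. This proves the first claim.

For $k\ge1$, it gives $s^k\le\e s^{k-1}$, while $c^k\le3c^{k-1}/(1-\theta)$ by Proposition~\ref{pro:slow}(i). Thus $r^k\le9r^{k-1}$ and $q^k\le\frac{10}3q^{k-1}$, which proves the second claim.
\end{proof}

\subsection{Energy inequality}

From now on, $w$, $q$ and $r$ denote the final vectors $w^{T-1}$, $q^{T-1}$ and $r^{T-1}$.

\begin{proposition}\label{pro:energy}\textbf{(Energy inequality)} For every $u\in\Omega\cap[0,X]^N$,
\begin{multline}\label{eq:energy}
A_T\big(F(x^T)-F(u)\big)\le F(x^0)-F(u)+\ip w{L|u-x^0|+\nu\one}\\
-\frac\Lambda{240}\|r\|^2-\sum_{k<T}a_kD_F(u,v^k).
\end{multline}
\end{proposition}
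\begin{proof}
Let $\bar t=u-x^0\in I$ and $D^k=(D_\phi(t_n^{k+1},t_n^k))_n$.

\emph{Primal step.} We expand $F(x^{k+1})$ at $v^k$. Using $A_{k+1}x^{k+1}=A_kx^k+a_kz^{k+1}$ and $D_F(x^k,v^k)\ge0$, we get
\begin{multline}\label{eq:primal}
A_{k+1}\big(F(x^{k+1})-F(u)\big)\le A_k\big(F(x^k)-F(u)\big)+a_k\ip{g^k}{t^{k+1}-\bar t}\\
-a_kD_F(u,v^k)+A_{k+1}D_F(x^{k+1},v^k).
\end{multline}
The Cauchy--Schwarz inequality, Lemma~\ref{le:phi} and Proposition~\ref{pro:stab} give
\[
(B_j|t^{k+1}-t^k|)^2\le s_j^k\sum_nB_{j,n}\frac{(t_n^{k+1}-t_n^k)^2}{|t_n^k|+\nu}\le2\e\,s_j^k\,B_jD^k .
\]
We have $x^{k+1}-v^k=\theta_k(t^{k+1}-t^k)$ and $a_k\theta_k(c_j^k)^2s_j^k\le q_j^kr_j^k$. By Proposition~\ref{pro:slow}(ii) and \eqref{eq:descR},
\begin{equation}\label{eq:curv}
\begin{split}
A_{k+1}D_F(x^{k+1},v^k)&\le\frac92a_k\theta_k\sum_j\big(c_j^kB_j|t^{k+1}-t^k|\big)^2\\
&\le\frac{9\e}\Lambda\ip{w^k}{D^k}\le\frac12\ip{w^{k-1}}{D^k}.
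\end{split}
\end{equation}

\emph{Dual step.} Let $\Psi_k(t)=\ip{w^{k-1}}{\phi(t)}-\ip{\xi^k}t$, and define $\hat\Psi_k$ in the same way with $\hat\xi^k$. Both are minimized over $I$ at $t^k$. Put $P_k=\Psi_k(\bar t)-\Psi_k(t^k)\ge0$.

By optimality of $t^k$, pixel $n$ contributes at least $w_n^{k-1}D_\phi(\bar t_n,t_n^k)$ to $P_k$. After a reset it contributes exactly this amount. Hence $\hat\Psi_k(\bar t)-\hat\Psi_k(t^k)\le P_k$. Optimality also gives $\hat\Psi_k(t^{k+1})\ge\hat\Psi_k(t^k)+\ip{w^{k-1}}{D^k}$. With $\dot w^k=w^k-w^{k-1}\ge0$, we have $\Psi_{k+1}=\hat\Psi_k+a_k\ip{g^k}\cdot+\ip{\dot w^k}{\phi(\cdot)}$. Therefore
\begin{equation}\label{eq:dual}
P_{k+1}\le P_k-\ip{w^{k-1}}{D^k}+a_k\ip{g^k}{\bar t-t^{k+1}}+\ip{\dot w^k}{\phi(\bar t)-\phi(t^{k+1})}.
\end{equation}

\emph{Gain from increasing the metric.} Since $\dot w^k\le30w^{k-1}$, Lemma~\ref{le:phi} yields
\begin{equation}\label{eq:credit}
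\frac12\ip{w^{k-1}}{D^k}+\ip{\dot w^k}{\phi(t^{k+1})}\ge\frac1{120}\ip{\dot w^k}{|t^k|+\nu\one}-\frac\nu{60}\ip{\dot w^k}\one .
\end{equation}
Whenever $r_j^k>r_j^{k-1}$, we have $q_j^ks_j^k\ge a_kc_j^ks_j^k=A_{k+1}r_j^k\ge r_j^k$. Thus, for $k\ge1$,
\[
\ip{\dot w^k}{|t^k|+\nu\one}\ge\Lambda\sum_j(r_j^k-r_j^{k-1})q_j^ks_j^k\ge\frac\Lambda2\big(\|r^k\|^2-\|r^{k-1}\|^2\big).
\]
In the same way, $\nu\ip{w^0}\one\ge\Lambda\|r^0\|^2$. The right-hand sides of \eqref{eq:credit} therefore sum to at least $\frac\Lambda{240}\|r\|^2-\nu\ip w\one$.

We add \eqref{eq:primal} and \eqref{eq:dual}, use \eqref{eq:curv} and \eqref{eq:credit}, and sum over $k$. The result follows from $P_T\ge0$, $P_0=\ip{w^0}{\phi(\bar t)}$ and $\phi(\bar t)\le L|\bar t|$.
\end{proof}

\subsection{Main convergence result}

\begin{theorem}\label{th:oracle}\textbf{(Comparison with an arbitrary image)} For every $u\in\Omega$ such that $F(u)\le F(x^0)$, Algorithm~\ref{alg} satisfies
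\begin{equation}\label{eq:oracle}
F(x^T)-F(u)\le\frac\epsilon2\Big(F(x^0)-F(u)+\frac{d(x^0,u)^2}\kappa\Big)+\tau .
\end{equation}
Its number of iterations is $T=O\big(\Gamma^{3/2}\epsilon^{-2}L^{3/2}\sqrt\kappa+\Gamma^2L^3\big)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
The bound on $T$ is $T\le\Gamma/\theta$. We estimate \eqref{eq:energy} row by row.

Let $\sigma_j=B_j|u-x^0|$ and $\nu_j=\nu c_j^0B_j\one$, so that $\sum_j\nu_j^2\le\tau$. On a row of $H$, put
\[
d_m=\frac{\sqrt{y_m}\,\sigma_m}{\lambda_m(x^0)+\sigma_m},\qquad\rho_m^k=\frac{\lambda_m(u)}{\lambda_m(v^k)},\qquad W_m=\sum_{k<T}a_ky_m\chi(\rho_m^k-1).
\]
On a row of $C$, put $d_j=\sigma_j$ and $W_j=0$. Then $\sum_jd_j^2=d(x^0,u)^2$, and $\sum_jW_j\le\sum_ka_kD_F(u,v^k)$ by convexity of $\cR$.

The part $\omega\one$ of $w$ contributes at most $2\tau$ to \eqref{eq:energy}. Since $q\le\theta A_T^2c^0$, Young's inequality gives $q_jr_j\nu B_j\one-r_j^2/480\le120\,\theta^2A_T^4\nu_j^2$. Hence
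\begin{equation}\label{eq:rows}
A_T\big(F(x^T)-F(u)\big)\le F(x^0)-F(u)+2\tau+120\Lambda\theta^2A_T^4\tau+\sum_jU_j,
\end{equation}
where
\[
U_j=\Lambda\Big(Lq_jr_j\sigma_j-\frac{r_j^2}{480}\Big)-W_j\le120\Lambda L^2(q_j\sigma_j)^2 .
\]
We claim that each row satisfies
\begin{equation}\label{eq:alt}
q_j\sigma_j\le\theta A_T^2\max(12d_j,\nu_j)\qquad\text{or}\qquad U_j\le0 .
\end{equation}
On a row of $C$, $q_j\sigma_j\le\theta A_Td_j$. Consider a row $m$ of $H$, and choose $k$ such that $q_m=a_kc_m^k$. Note that $\sigma_m\le\lambda_m(u)+\lambda_m(x^0)$.

\emph{Case 1: $k<J$.} Then $a_k\le2a_0$ and $c^k\le2c^0$. Thus $q_m\sigma_m\le4a_0Xc_m^0H_m\one\le\theta\nu_m$.

\emph{Case 2: $\lambda_m(u)\le\max\{\lambda_m(x^0),36\lambda_m(v^k)\}$.} By Proposition~\ref{pro:slow}(i) and $A_T\ge4$,
\[
\lambda_m(x^0)+\sigma_m\le(3A_T+36)\lambda_m(v^k)\le12A_T\lambda_m(v^k).
\]
Thus $q_m\sigma_m\le12\theta A_T^2d_m$.

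\emph{Case 3: neither of these holds.} Then $\sigma_m\le2\lambda_m(u)$, and Proposition~\ref{pro:slow}(iii) gives
\[
\Lambda Lq_mr_m\sigma_m\le6\Lambda L\,a_ky_m\rho_m^k.
\]
For the $J$ indices $k-J<i\le k$, Propositions~\ref{pro:well}(ii) and \ref{pro:slow}(i) give $a_i\ge a_k/2$ and $\rho_m^i\ge\rho_m^k/6\ge6$. Since $\chi(\rho-1)\ge\rho/2$ for $\rho\ge6$, we get
\[
W_m\ge Ja_ky_m\rho_m^k/24\ge6\Lambda L\,a_ky_m\rho_m^k .
\]
Hence $U_m\le0$, and \eqref{eq:alt} is proved.

Dividing \eqref{eq:rows} by $A_T$ now gives
\[
F(x^T)-F(u)\le\frac{F(x^0)-F(u)+2\tau}{A_T}+17280\,\Lambda L^2\theta^2A_T^3\big(d(x^0,u)^2+\tau\big).
\]
We have $2/\epsilon\le A_T\le4/\epsilon$, and the choice of $\theta$ makes the last coefficient at most $\epsilon/(2\kappa)$. Since $\epsilon\le1/2$ and $\kappa\ge1$, \eqref{eq:oracle} follows.
\end{proof}

\section{A unifying description of separable majorization methods}\label{sec:unif}

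We now show that the same quantity $d$ governs all the methods of Definition~\ref{def:step}.

\subsection{Separable MM steps and their properties}

\begin{lemma}\label{le:tri}\textbf{(Quasi-distance)} For $x,z,u\in\Omega$,
\[
d(x,u)\le d(x,z)+d(z,u)\qquad\text{and}\qquad d(z,x)\le2d(x,z).
\]
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_m(x)$, $\sigma=H_m|z-x|$ and $\sigma'=H_m|u-z|$. Since $H_m|u-x|\le\sigma+\sigma'$ and $\lambda_m(z)\le\lambda+\sigma$,
\[
\frac{H_m|u-x|}{\lambda+H_m|u-x|}\le\frac{\sigma+\sigma'}{\lambda+\sigma+\sigma'}\le\frac\sigma{\lambda+\sigma}+\frac{\sigma'}{\lambda_m(z)+\sigma'} .
\]
Minkowski's inequality gives the first claim. The second follows from $\lambda+\sigma\le2(\lambda_m(z)+\sigma)$.
\end{proof}

\begin{proposition}\label{pro:length}\textbf{(Universal sufficient decrease)} Every separable MM step from $z$ to $x$ satisfies
\[
F(z)-F\Big(\frac{z+x}2\Big)\ge\frac{d(z,x)^2}{16}.
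\]
If the step is regular, then $F(z)-F(x)\ge d(z,x)^2/8$. Consequently, $K$ regular steps satisfy
\begin{equation}\label{eq:path}
d(u^0,u^K)^2\le8K\big(F(u^0)-F(u^K)\big).
\end{equation}
These statements do not require $\cR$ to be convex.
\end{proposition}
\begin{proof}
Let $\delta=x-z$ and
\[
\tilde F(z+\zeta)=\cL(z+\zeta)+\cR(z)+\ip{\nabla\cR(z)}\zeta+\tfrac12\textstyle\sum_n\mu_n\zeta_n^2,
\]
so that $F\le\tilde F\le Q$. Put $G_\pm(t)=F(z)-\tilde F(z\pm t\delta_\pm)$. By separability, $\psi_n(\delta_n)\le0$ for each $n$. Hence $G_\pm(1)\ge0=G_\pm(0)$.

A convex function $f$ of one variable satisfies $f(\lambda+a-a')+f(\lambda)\le f(\lambda+a)+f(\lambda-a')$ for $a,a'\ge0$. Applying this to each term of $\cL$, with $H\ge0$, gives
\begin{equation}\label{eq:super}
F(z)-F(z+t\delta)\ge G_+(t)+G_-(t)\qquad(0\le t\le1).
\end{equation}
On $[0,1]$,
\[
-G_\pm''\ge V_\pm:=\sum_my_m\Big(\frac{H_m\delta_\pm}{\lambda_m(z)+H_m|\delta|}\Big)^2+\sum_n\mu_n[\delta_\pm]_n^2 ,
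\]
and $V_++V_-\ge d(z,x)^2/2$ by \eqref{eq:maj}. Thus $G_\pm(1/2)\ge V_\pm/8$, and \eqref{eq:super} proves the first claim.

Assume that the step is regular, so that $\psi_n'$ is concave whenever $\delta_n\ne0$. If $\delta_n>0$, then $\psi_n'(\delta_n)=0$, and Jensen's inequality gives $\psi_n(2\delta_n)=\int_0^{2\delta_n}\psi_n'\le0$. Hence $G_+(2)\ge0$, and by concavity of $G_+$,
\[
G_+(1)\ge G_+(1)-\frac{G_+(0)+G_+(2)}2=-\frac12\int_0^2\min(t,2-t)\,G_+''(t)\,\mathrm dt\ge\frac{V_+}4 .
\]
If $\delta_n<0$, then $\psi_n'(\delta_n)\ge0$, and concavity gives $-\psi_n(\delta_n)=\int_{\delta_n}^0\psi_n'\ge|\delta_n|\psi_n'(0)/2$. Since $\psi_n'(0)=[\nabla F(z)]_n$, summing yields $G_-(1)\ge G_-'(0)/2$. Together with $G_-(1)\le G_-'(0)-V_-/2$, this shows that $G_-(1)\ge V_-/2$.

The second claim now follows from \eqref{eq:super} with $t=1$. Lemma~\ref{le:tri} and the Cauchy--Schwarz inequality give \eqref{eq:path}.
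\end{proof}

Conversely, a majorant can be fitted to any target. We use De Pierro's convexity argument \cite{DP93} with displacement-dependent weights as in \cite{KPTF13}, treating the two signs separately.

\begin{lemma}\label{le:target}\textbf{(Majorant adapted to a target)} For $(z,u)\in\Omega^2$ and $t\in(0,1/2]$, there is a regular step from $z$ to a point $x$ such that
\[
F(z)-F(x)\ge\frac t2\big(F(z)-F(u)\big)-6t^2d(z,u)^2 .
\]
\end{lemma}
\begin{proof}
Let $\delta=u-z$ and $p_m^\pm=H_m\delta_\pm/\lambda_m(z)$. Since $u\ge0$, we have $p_m^-\le1$. Freeze the pixels with $\delta_n=0$, and take $\mu_n=+\infty$ for them. For the other pixels, with $\pm$ the sign of $\delta_n$, set
\[
\alpha_{m,n}=\frac{H_{m,n}|\delta_n|}{2H_m\delta_\pm},\qquad\beta_n(\zeta)=\sum_{m}y_m\alpha_{m,n}\,\chi\Big(\frac{H_{m,n}\zeta}{\alpha_{m,n}\lambda_m(z)}\Big),\qquad\mu_n=\frac{[C^\top C|\delta|]_n}{|\delta_n|},
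\]
where only the pairs with $y_mH_{m,n}>0$ are used. Since $\sum_n\alpha_{m,n}\le1$ and $\chi(0)=0$, Jensen's inequality gives the first condition in \eqref{eq:maj}. The Cauchy--Schwarz inequality gives $\sum_n\mu_n\zeta_n^2\ge\|C|\zeta|\|^2$, hence the second one by \eqref{eq:descR}. The resulting $Q$ is lower semicontinuous and lies above $F$, so it has a minimizer $x$. The step is regular.

By convexity of $\cR$, $\ip{\nabla F(z)}\delta\le F(u)-F(z)-\sum_my_m\chi(p_m^+-p_m^-)$. Therefore
\[
F(x)\le Q\Big(z+\frac t2\delta\Big)\le F(z)-\frac t2\big(F(z)-F(u)\big)+\frac12\sum_my_m\Theta(p_m^+,p_m^-)+\frac{t^2}8\|C|\delta|\|^2,
\]
where $\Theta(p,p')=\chi(tp)+\chi(-tp')-t\chi(p-p')$. Let $p'\le1$. If $p\le2p'$, the bounds on $\chi$ give $\Theta(p,p')\le3t^2p'^2$. For $p\ge2p'$ we have $tp\le p-p'$, so $\Theta$ is nonincreasing in $p$ and the same bound holds. Finally, $p'\le2(p+p')/(1+p+p')$, which yields the result.
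\end{proof}

\subsection{The best sequence of majorants}

\begin{theorem}\label{th:formula}\textbf{(Value of the best $K$ majorants)} For $x\in\Omega$ and an integer $K\ge1$, let
\[
E_K(x)=\sup_{u\in\Omega}\Big\{F(x)-F(u)-\frac{d(x,u)^2}{16K}\Big\}.
\]
Then $E_K(x)/25000\le\Delta_K(x)\le2E_K(x)$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:path} by taking $u=u^K$.

For the lower bound, take $u$ for which the expression in braces is positive, and let $\Delta=F(x)-F(u)$. Then $d(x,u)\le4\sqrt{K\Delta}$. Starting from $u^0=x$, apply Lemma~\ref{le:target} $K$ times with target $u$ and $t=1/(3072K)$. If $F(x)-F(u^K)\ge\Delta/2$, we are done. Otherwise, for every $k\le K$, we have $F(u^k)-F(u)\ge\Delta/2$, and \eqref{eq:path} gives $d(x,u^k)\le2\sqrt{K\Delta}$. By Lemma~\ref{le:tri}, $d(u^k,u)\le8\sqrt{K\Delta}$. Each of the $K$ steps thus decreases $F$ by at least
\[
t\Delta/4-384\,t^2K\Delta=\Delta/(24576K).\qedhere
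\]
\end{proof}

We can now state our main result.

\begin{theorem}\label{th:main}\textbf{(One algorithm against all separable majorants)} Suppose that Assumption~\ref{ass} holds. Let $x^0\in\Omega$, let $K\ge1$ be an integer, and let $\epsilon\in(0,1/2]$ and $\tau>0$. Let $L$ be given by \eqref{eq:L}, and $\Gamma=2+\ln(2/\epsilon)$.
\begin{enumerate}
\item With $\kappa=8K$, Algorithm~\ref{alg} stops after $T=O(\Gamma^{3/2}\epsilon^{-2}L^{3/2}\sqrt K+\Gamma^2L^3)$ iterations, and
\[
F(x^0)-F(x^T)\ge(1-\epsilon)\,\Delta_K(x^0)-\tau .
\]
\item With $\kappa=16K^2$, it stops after $T=O(\Gamma^{3/2}\epsilon^{-2}L^{3/2}K+\Gamma^2L^3)$ iterations, and
\[
F(x^0)-F(x^T)\ge(1-\epsilon)\,\overline\Delta_K(x^0)-\tau .
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
If $d(x^0,u)^2\le\kappa(F(x^0)-F(u))$, Theorem~\ref{th:oracle} gives
\[
F(x^0)-F(x^T)\ge(1-\epsilon)\big(F(x^0)-F(u)\big)-\tau.
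\]
For (i), apply this to the last point of any $K$ regular steps, using \eqref{eq:path}.

For (ii), consider any $K$ separable MM steps from $u^0=x^0$. Let $u$ have the smallest objective among $u^K$ and the midpoints $(u^k+u^{k+1})/2$, and let $\Delta=F(x^0)-F(u)$. Since $F(u^k)\le F(x^0)$, Proposition~\ref{pro:length} gives $d(u^k,u^{k+1})\le4\sqrt\Delta$ for every $k<K$. A half step is no longer than the full step, so $d(x^0,u)\le4K\sqrt\Delta$ by Lemma~\ref{le:tri}. We conclude with $\Delta\ge F(x^0)-F(u^K)$.
\end{proof}

\begin{remark}
The initial point is arbitrary, so the theorem also covers the late, slow phase of a reconstruction. Suppose that, from every point of $\{F\le F(x^0)\}$, some $K$ regular steps halve the gap $F-\min F$. Restart the algorithm with $\epsilon=1/2$, recomputing $L$ and keeping the better of its input and output. Each run then turns a gap $G$ into a gap of at most $\frac34G+\tau$.
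\end{remark}

\subsection{Optimality of the square root}

Following \cite{CDHS20}, call a method \emph{zero-respecting} if its query points $p^0=x^0,\dots,p^{T-1}$ and its output $p^T$ satisfy $p_n^k=x_n^0$ whenever $[\nabla F(p^i)]_n=0$ for all $i<k$. Algorithm~\ref{alg} is of this type. So are separable MM methods with strictly convex tangent majorants, with or without momentum. The next construction is a Poisson version of Nesterov's chain \cite{Nes04}.

\begin{proposition}\label{pro:lower}\textbf{(Lower bound)} For every $K\ge1$, there is an instance with $\cR=0$ on which every zero-respecting method needs $T\ge\lfloor\sqrt K\rfloor/300000$ gradient evaluations to decrease $F$ by $\Delta_K(x^0)/2$.
\end{proposition}
\begin{proof}
Let $\ell=\lfloor\sqrt K\rfloor$, $N=M=\ell+1$, $\gamma=1/(2\ell)$, $C=0$ and $x^0=\one$. Take $\lambda_m(x)=x_m+x_{m+1}+1$ and $y_m=3$ for $m\le\ell$, together with $\lambda_M(x)=\gamma x_1+1$ and $y_M=0$. Then
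\[
F(x^0+\delta)-F(x^0)=\gamma\delta_1+3\sum_{m=1}^\ell\chi\Big(\frac{\delta_m+\delta_{m+1}}3\Big).
\]
The choice $\delta_n=(-1)^n\gamma(N-n)$ decreases $F$ by at least $\frac23\gamma^2\ell$, and has $d(x^0,x^0+\delta)^2\le\frac43\gamma^2\ell^3$. Hence $E_K(x^0)\ge\gamma^2\ell/2$, and Theorem~\ref{th:formula} gives $\Delta_K(x^0)\ge\gamma^2\ell/50000$.

We may assume $T\le\ell$. By induction, $\delta=p^T-x^0$ is supported on the first $T$ pixels. Thus $\delta_1=\sum_{m\le T}(-1)^{m-1}(\delta_m+\delta_{m+1})$. The decrease is therefore at most $3T\max_\pm\chi^*(\pm\gamma)\le3T\gamma^2$, and the claim follows.
\end{proof}

\section{Application to PET Reconstruction}\label{sec:pet}

\subsection{Problem statement}

The model of \cite[Section~6]{ACCPS} is \eqref{eq:pb} with
\[
\cR(x)=\sum_n\vartheta(\|[\mathsf Dx]_n\|)+\frac\alpha2\|x\|^2 .
\]
Here $\mathsf D$ stacks the horizontal and vertical differences $\mathsf D_{\rm h}$ and $\mathsf D_{\rm v}$, and $\vartheta(\|\cdot\|)$ has an $L_\vartheta$-Lipschitz gradient on $\R^2$. A constraint $x\ge\epsilon_0\one$ reduces to $x\ge0$ by translation.

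Assumption~\ref{ass}(a) holds with $C$ obtained by stacking $\sqrt{L_\vartheta}\,(|\mathsf D_{\rm h}|+|\mathsf D_{\rm v}|)$ and $\sqrt\alpha\,\mathbf I_N$. If $\cR\ge0$ and $H$ has no zero column, the inequality $\lambda-y\ln\lambda\ge\lambda/2-y\ln(2y/\e)$ gives (c), and one can take
\[
X=2\Big(F(x^0)+\sum_my_m\ln(2y_m/\e)\Big)\Big/\min_n\sum_mH_{m,n}.
\]

\subsection{Comparison with known majorants}

In \cite{ACCPS}, the penalty is majorized with a constant curvature $M_\cR\ge L_\cR=L_\vartheta\|\mathsf D\|^2+\alpha$. On a rectangular grid, a checkerboard change of signs shows that $|\mathsf D|$ and $\mathsf D$ have the same operator norm. Hence $\|C\|^2\le2L_\cR$, and the second condition in \eqref{eq:maj} holds with $\mu_n=M_\cR$.

The kernels of Maj-1 to Maj-9 and of Maj-Lip in \cite{ACCPS} are shifted logarithms, quadratics or, for Maj-3, a logarithm continued by a quadratic with matching curvature. All of them give regular steps. For a convex penalty, Theorem~\ref{th:main}(i) therefore covers each of them, any rule for switching between them, and ML-EM when $\cR=0$. The benchmark $\Delta_K$ can be much stronger than this whole family.

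\begin{example}\label{ex:gap}
Let $\cR=0$, $C=0$, $H=\left(\begin{smallmatrix}\gamma&1\\0&1\end{smallmatrix}\right)$, $b=(1-2\gamma,1)$, $y=(2,2)$ and $x^0=(1,1)$, with $\gamma\to0$. The minimizer $(2,1)$ is reached in one regular step, by freezing $x_2$ and using $\cL$ as its own majorant. On $\{F\le F(x^0)\}$,
\[
F(x)-\min F=\tfrac{1+o(1)}4\big[(\gamma(x_1-2)+x_2-1)^2+(x_2-1)^2\big]\ge\tfrac{1+o(1)}8\gamma^2(x_1-2)^2 .
\]
The initial gap is $(1+o(1))\gamma^2/4$. Hence, on this set, $x_1\in[1/2,7/2]$ and $[\nabla F]_1=O(\gamma^2)$. Removing three quarters of the gap requires $x_1\ge5/4$.

Each kernel of \cite{ACCPS} has curvature at least a constant times $\gamma$ in $x_1$ on this set, so a step changes $x_1$ by $O(\gamma)$. Any combination of these majorants therefore needs at least a constant times $1/\gamma$ steps. Algorithm~\ref{alg}, with $\kappa=8$, $\epsilon=1/8$ and $\tau=\gamma^3$, needs $O(\ln^3(1/\gamma))$ iterations.
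\end{example}

\subsection{Nonconvex penalties}

The Geman--McClure penalty used in \cite{ACCPS} is not convex, so Theorem~\ref{th:main} does not apply to it directly. Two weaker statements remain.

\begin{corollary}\textbf{(Nonconvex case)} Suppose that Assumption~\ref{ass}(a) and (c) hold.
\begin{enumerate}
\item Let $M_\cR>0$ be a Lipschitz constant of $\nabla\cR$. Replace $\cR$ by its quadratic tangent majorant at $x^0$ with curvature $M_\cR$, and run Algorithm~\ref{alg} on the resulting problem with $\kappa=16$. Let $Q$ be the sum of this quadratic and any separable majorant of $\cL$ at $x^0$ as in \eqref{eq:maj}, such that $Q$ has a minimizer on $\R_+^N$. Then
\[
F(x^0)-F(x^T)\ge(1-\epsilon)\big(F(x^0)-\min Q\big)-\tau .
\]
\item Let $\varsigma\ge0$ be such that $\cR+\frac\varsigma2\|\cdot\|^2$ is convex. Run Algorithm~\ref{alg} on $F+\frac\varsigma2\|\cdot-x^0\|^2$ with $\kappa=8K$. For any $K$ regular steps applied to $F$ from $u^0=x^0$,
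\[
F(x^0)-F(x^T)\ge(1-\epsilon)\big(F(x^0)-F(u^K)\big)-\frac\varsigma2\|u^K-x^0\|^2-\tau .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases the modified objective $\hat F$ satisfies $\hat F\ge F$ and $\hat F(x^0)=F(x^0)$.

In (i), $\hat F$ satisfies Assumption~\ref{ass} with $C=\sqrt{M_\cR}\,\mathbf I_N$, and minimizing $Q$ is a separable MM step for $\hat F$. Apply Theorem~\ref{th:main}(ii) with $K=1$.

In (ii), append $\sqrt\varsigma\,\mathbf I_N$ to $C$. Put $\Delta=F(x^0)-F(u^K)$ and $p=\frac\varsigma2\|u^K-x^0\|^2$. By \eqref{eq:path}, the modified squared distance from $x^0$ to $u^K$ is at most $\kappa\Delta+2p$. If $p\le\Delta$, Theorem~\ref{th:oracle} gives
\[
\hat F(x^T)\le F(u^K)+p+\frac\epsilon2\Big(2\Delta-p+\frac{2p}\kappa\Big)+\tau\le F(u^K)+p+\epsilon\Delta+\tau .
\]
If $p>\Delta$, apply that theorem with $u=x^0$.
\end{proof}

For fixed $\epsilon$, the largest decrease that any one such majorant can certify is thus nearly attained in $O(L^3)$ projections, even with a nonconvex penalty.

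\section{Conclusion}

For Poisson reconstruction with a smooth convex penalty, the best $K$ regular separable majorants are described, up to constants, by one proximal problem in the unsigned distance. A single variable Bregman algorithm matches them on every instance in about $\sqrt K$ iterations, and no zero-respecting method improves this order.

These are complexity results. The constants were chosen to simplify the proofs and are far too large for direct use, and we report no experiments. The comparison does not cover ordered-subset methods, which are not MM methods for $F$, or penalty majorants whose curvature falls below \eqref{eq:maj}. Practical parameter choices, and a multi-step comparison for nonconvex penalties without the correction term, remain open.

\end{document}
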